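# How Much Memorization Does a Single Deletion Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A forget-only unlearner sees nothing but the trained model and the examples to be removed. Radić, Singhal and Sanyal showed that several specific learners must then memorize more than ordinary training does. We determine this cost for linear classification, under their Rényi guarantee imposed at every dataset size, when the learner may be chosen freely. Suppose that the number of examples $n\ge4d$ is polynomial in the dimension $d$. We show that every learner that separates its data and supports the deletion of one example memorizes $\Omega(nd)$ bits, a constant fraction of the dataset. This holds for randomized learners and for every fixed Rényi order $\alpha$ and tolerance $\varepsilon$, however large. We then find where the phenomenon ends. With a fixed deletion budget $m$ and arbitrarily many examples, the optimal memorization is
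$$d^{\,m\ln\ln d/\ln\frac{\alpha}{\alpha-1}\ \pm\ O(1)}.$$
The hard-margin SVM attains this bound if it stores its answers to a random number of future deletions.

## 1 Introduction

Machine unlearning removes examples from a trained model so that the result resembles a model trained without them (Cao and Yang, 2015). In the *forget-only* setting of Radić et al. (2026), a learner produces $M=\mathcal A(S)$ from a dataset $S$. An unlearner $\bar{\mathcal A}$ later receives only $M$ and a request $U\subseteq S$ of at most $m$ examples. Anything needed for deletion must therefore be stored in $M$, and the amount stored is measured by the mutual information $I(M;S)$.

Radić et al. bound this quantity from below by the entropy of the retraining targets of a given learner. For the canonical threshold learner on a domain of size $N$, they obtain $\Omega(m\log(N/n))$ bits. They also treat coordinate PCA, ridge regression and a matrix completion problem. Each bound concerns one learning rule, so a different rule for the same task might avoid it. The bounds also become vacuous when $\varepsilon$ is large, or when independent runs of the learner rarely agree.

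**Question 1.** *Is there a standard task on which every learner must memorize much of its data, even to support one approximate deletion?*

Linear classification is such a task. Our examples take $O(d)$ bits each. The ordinary hard-margin SVM is determined by $d$ of them, so it memorizes $O(d^2)$ bits.

**Theorem 1.1 (Informal).** *If $4d\le n\le d^{O(1)}$, every learner that outputs a separating hyperplane and supports forget-only Rényi unlearning of single examples has $I(M;S)=\Omega(nd)$ on some distribution over separable datasets.*

The proof, in Section 3, has two parts. First, the unlearning guarantee concerns the whole model, including what was stored for later deletions. A retrained model can answer another request, so an unlearned model must retain some ability to do so. Second, we construct data on which a few deletions can expose any one of many independent secrets, whichever separator the learner prefers.

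The first part loses strength when repeated. Write $\gamma=(\alpha-1)/\alpha$. After $r$ requests, about $d^{mr}$ secrets are within reach, but the guaranteed probability of recovering one is only $\exp(-O(\gamma^{-r}))$. The product is largest when $r$ is near
$$L:=\frac{\ln\ln d}{\ln(1/\gamma)}.$$

**Question 2.** *Can a learner exploit this loss, or must memorization keep growing with the dataset?*

Section 4 shows that a learner can exploit it fully.

**Theorem 1.2 (Informal).** *Fix $\zeta\in(0,1)$. For $4d\le n\le d^{(1-\zeta)mL}$, every learner as above with deletion budget $m$ memorizes $nd^{1-o(1)}$ bits. When $n$ is unrestricted, the optimal memorization is $d^{\,mL\pm O(1)}$.*

The closest earlier bound for halfspaces is due to Cherapanamjeri et al. (2025). They show that roughly $d^m$ bits are needed to *test* whether a dataset becomes separable after $m$ deletions. That task is trivial when the training set is already separable. Our datasets are separable from the start, the learner may return any separator, and the bound is superpolynomial for $m=1$.

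## 2 Preliminaries

**Datasets and deletion requests.** Examples $(x,y)$ lie in $\mathcal Z=\mathcal X\times\{\pm1\}$, where
$$\mathcal X=\{-d^2,\dots,d^2\}\times\{-1,0,1\}^{d-1}.$$
A dataset is a finite sequence of examples. The retained dataset $S\setminus U$ keeps the order of $S$. A vector $w\in\mathbb R^d$ *separates* $S$ if $y\langle w,x\rangle>0$ for all $(x,y)\in S$. We measure information in nats. Every learner satisfies $I(M;S)\le n\ln|\mathcal Z|=O(nd)$.

**Learning and forget-only unlearning.** A *scheme* consists of a standard Borel model space $\mathcal W$, a measurable map $\mathrm{cl}:\mathcal W\to\mathbb R^d$ that reads off a model's classifier, and randomized maps
$$\mathcal A:\mathcal Z^\star\to\mathcal W,\qquad \bar{\mathcal A}:\mathcal W\times\mathcal Z^\star\to\mathcal W.$$
A model may carry arbitrary information besides its classifier.

**Rényi unlearning.** Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int(dP/dQ)^\alpha\,dQ$, which is infinite unless $P\ll Q$. Let $d_\alpha(P,Q)$ be the larger of $D_\alpha(P\|Q)$ and $D_\alpha(Q\|P)$.

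**Definition 2.1 (Admissible scheme).** Fix $m\ge1$, $\alpha>1$, $\varepsilon>0$ and $\eta\in(0,1)$. A scheme is *admissible* if the following hold.

- **(A1) Fit.** For every separable $S$, the vector $\mathrm{cl}(\mathcal A(S))$ separates $S$ with probability at least $1/2$.
- **(A2) Unlearning.** For every separable $S$ and every $U\subseteq S$ with $|U|\le m$,
$$d_\alpha\big(\bar{\mathcal A}(\mathcal A(S),U),\ \bar{\mathcal A}(\mathcal A(S\setminus U),\emptyset)\big)\le\varepsilon.$$
- **(A3) Utility on empty requests.** For every $\omega\in\mathcal W$, we have $\Pr[\bar{\mathcal A}(\omega,\emptyset)\ne\omega]\le\eta$.

Conditions (A2) and (A3) are the assumptions behind the memorization bounds of Radić et al. Their introduction asks for (A2) on every dataset, while their formal definition is written for a given size $n$. We impose it at all sizes. The distinction matters, and Propositions 3.7(ii) and 4.3 treat the single-size version. Neither version assumes anything about sequences of requests.

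**Optimal memorization.** Define
$$\mathrm{Mem}(n,d)=\inf_{\text{admissible schemes}}\ \sup_{\mathcal P_S}\ I(\mathcal A(S);S),$$
where $\mathcal P_S$ ranges over distributions on separable datasets of size $n$. Asymptotic statements are for $d\to\infty$. Their constants may depend on $m,\alpha,\varepsilon,\eta$ and on any other parameter declared fixed.

## 3 Memorization for Every Linear Classifier

We first show that a guarantee for one request implies a weaker guarantee for several. Write $\bar{\mathcal A}(\omega;U_1,\dots,U_r)$ for the result of processing $U_1,\dots,U_r$ in turn, with fresh randomness each time.

**Definition 3.1 (Transfer function).** A convex nondecreasing $\Phi:[0,1]\to[0,1]$ is a *transfer function* of a scheme if
$$\mathbb E\,\varphi\big(\bar{\mathcal A}(\mathcal A(S),U)\big)\ \ge\ \Phi\big(\mathbb E\,\varphi(\mathcal A(S\setminus U))\big)\tag{1}$$
for all separable $S$, all $U\subseteq S$ with $|U|\le m$, and all measurable $\varphi:\mathcal W\to[0,1]$.

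Let $\Phi^r$ denote the $r$-fold composition. The next lemma is proved in Appendix A.

**Lemma 3.2.** *Let $\Phi$ be a transfer function, let $S$ be separable, and let $U_1,\dots,U_r\subseteq S$ be disjoint requests of size at most $m$. For every measurable $\varphi:\mathcal W\to[0,1]$,*
$$\mathbb E\,\varphi\big(\bar{\mathcal A}(\mathcal A(S);U_1,\dots,U_r)\big)\ \ge\ \Phi^r\Big(\mathbb E\,\varphi\big(\mathcal A(S\setminus\textstyle\bigcup_jU_j)\big)\Big).\tag{2}$$
*Every admissible scheme has the transfer function $\Phi(x)=e^{-\varepsilon}((1-\eta)x)^{1/\gamma}$. For this function and $x\in(0,1]$,*
$$\ln\frac1{\Phi^r(x)}\le\gamma^{-r}\Big(\ln\frac1x+c_\star\Big),\qquad c_\star:=(\alpha-1)\varepsilon+\alpha\ln\frac1{1-\eta}.\tag{3}$$

### 3.1 Datasets with a Shared Retained Set

A separator of $S$ also separates every subset of $S$. Fit alone therefore never forces the output to change after a deletion. We force a change by letting many training sets lead to the *same retained set*. The retrained model cannot know which of them it is being compared with. This mirrors the shared-deletion examples of Radić et al., in which different training sets share the forget set.

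**Parameters.** Take integers $r\ge1$, $k=mr$, $t\ge k$ and $D\ge t+k$. Put
$$\Lambda=2^{t+k+3},\qquad \kappa=\lceil t\log_2D\rceil,\qquad b=\lceil d/2\rceil,$$
and assume
$$16D\kappa^2\Lambda^2\le d,\qquad n\ge D^t+2d.\tag{4}$$
Let $q$ be the power of two in $[\kappa\Lambda,2\kappa\Lambda)$. Then $Dq^2\le d/4\le b$.

**A tree of subsets.** A *node* is a set $\nu\subseteq[D]$ with $|\nu|\le t$. A *leaf* is a node of size exactly $t$. If $|\nu|<t$, its children are the sets $\nu\cup\{i\}$ with $i>\max\nu$, where $\max\emptyset=0$.

There are at most $D^t\le q^{\kappa+1}$ nonempty nodes. Assign them distinct polynomials of degree at most $\kappa$ over $\mathbb F_q$, and let $G_\nu\subseteq\mathbb F_q^2$ be the graph of the polynomial of $\nu$. This is the design of Nisan and Wigderson (1994). It satisfies
$$|G_\nu|=q,\qquad |G_\nu\cap G_{\nu'}|\le\kappa\le q/\Lambda\quad(\nu\ne\nu').\tag{5}$$

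Split a classifier as $w=(w_0,u,v^{(1)},\dots,v^{(D)})$, with $w_0\in\mathbb R$, $u\in\mathbb R^b$ and $v^{(i)}\in\mathbb R^{\mathbb F_q^2}$. This uses $1+b+Dq^2\le d$ coordinates, and all examples vanish on the others. Define the linear forms
$$\lambda_\emptyset=\Lambda b\,w_0,\qquad \lambda_\nu=\sum_{g\in G_\nu}v^{(\max\nu)}_g\quad(\nu\ne\emptyset).$$

**The examples.** Give each leaf $z$ a *secret* $s_z\in\{\pm1\}^b$, and write $s=(s_z)_z$. We identify an inequality $\langle w,x\rangle>0$ with the example $(x,+1)$. Using $(-x,-1)$ instead would change nothing. There are four kinds of examples:
$$
\begin{aligned}
&\text{range:}&&2\Lambda w_0\pm u_j>0,\qquad w_0+v^{(i)}_g>0&&\text{for all }j,i,g,\\
&\text{flow:}&&\textstyle\sum_{i>\max\nu}\lambda_{\nu\cup\{i\}}>\lambda_\nu-3b\,w_0&&\text{for every node with }|\nu|<t,\\
&\text{leaf:}&&\langle u,s_z\rangle>\lambda_z-3b\,w_0&&\text{for every leaf }z,\\
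&\text{gate }i\text{:}&&\textstyle\sum_g v^{(i)}_g<w_0&&\text{for }i\in[D].
\end{aligned}
$$
The coefficient of $w_0$ is an integer of absolute value at most $d^2$. All other coefficients lie in $\{-1,0,1\}$, because the forms in a flow example use different blocks. Hence every example lies in $\mathcal Z$. Their number is at most $2b+Dq^2+(D^t+1)+D\le D^t+2d\le n$.

For $J\subseteq[D]$, the dataset $R_J(s)$ lists the range, flow and leaf examples in a fixed order. It then lists a fixed number of copies of $w_0>0$, followed by the gates $i\notin J$ in increasing order. The number of copies is chosen so that $|R_J(s)|=n$ when $|J|=t$. For a leaf $a$ and a set $K\subseteq[D]\setminus a$,
$$R_a(s)\setminus\{\text{gate }i:i\in K\}=R_{a\cup K}(s).\tag{6}$$
The right side depends on $a$ and $K$ only through their union.

Call $s$ *good* if $\langle s_z,s_{z'}\rangle\ge-b/\Lambda$ for all distinct leaves $z,z'$. Say that $w$ *exposes* $\sigma\in\{\pm1\}^b$ if
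$$\|u\|_\infty<2\Lambda w_0\qquad\text{and}\qquad\langle u,\sigma\rangle>4b\,w_0.$$

**Lemma 3.3.** *Under (4), the following hold.*

1. *If $s$ is good, then $R_a(s)$ is separable for every leaf $a$.*
2. *If $|J|=t+k$, every separator of $R_J(s)$ exposes $s_z$ for some leaf $z\subseteq J$.*
3. *A uniform $s$ is good with probability at least $1/2$. A fixed $w$ exposes a uniform $\sigma$ with probability at most $e^{-d/\Lambda^2}$.*

**The distribution $\mathcal P_S$.** Draw a leaf $a$ and the secrets $s$ uniformly and independently. If $s$ is good, let $S=R_a(s)$. Otherwise let $S$ consist of $n$ copies of $w_0>0$. This distribution does not depend on the scheme.

### 3.2 Memorization Lower Bound

**Theorem 3.4.** *Assume (4). Consider a scheme that satisfies (A1) and has a transfer function $\Phi$. Set*
$$\xi=\binom tk\Big/\binom{t+k}k,\qquad p=\tfrac12\,\Phi^r(\xi/2).$$
*If $p>0$, then for $S\sim\mathcal P_S$,*
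$$I(M;S)\ \ge\ \binom{D-t}{k}\;p\,\Big(\frac d{\Lambda^2}-\ln\frac{e\Lambda}p\Big).$$

*Proof sketch.* Delete the gates of a random $k$-set $K$ disjoint from $a$, using $r$ requests. With probability at least $1/2$, the retrained classifier exposes the secret of some leaf $z\subseteq a\cup K$. The learner sees only the union, so $z$ contains $K$ with probability $\xi$. By Lemma 3.2, repeated unlearning from $M$ exposes such a secret with probability at least $p$. A leaf with $K\subseteq z\subseteq a\cup K$ satisfies $z\setminus a=K$. Different sets $K$ therefore concern independent secrets, and their contributions add. The full proof is in Appendix B.

### 3.3 Instantiations of Theorem 3.4

The following bounds are also proved in Appendix B.

**Proposition 3.5 (Polynomial sample size).** *Fix $c>1$. For $4d\le n\le d^c$, we have $\mathrm{Mem}(n,d)=\Omega(nd)$.*

**Proposition 3.6 (Larger samples).**

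*(i) Fix $\zeta\in(0,1)$. Uniformly over $4d\le n\le d^{(1-\zeta)mL}$, we have $\mathrm{Mem}(n,d)\ge nd^{1-o(1)}$.*

*(ii) For $n\ge d^{2(mL)^2}$, we have $\mathrm{Mem}(n,d)\ge d^{\,mL-O(1)}$.*

The theorem also applies when the assumptions are changed.

**Proposition 3.7 (Other guarantees).** *Each bound below holds for a suitable distribution on separable datasets of size $n$.*

*(i) Fix $c>1$. Replace (A2) by the requirement that, for all events $E$,*
$$\Pr[\bar{\mathcal A}(\mathcal A(S\setminus U),\emptyset)\in E]\le e^\varepsilon\Pr[\bar{\mathcal A}(\mathcal A(S),U)\in E]+\delta.$$
*If $\delta$ is a sufficiently small constant, then $I(M;S)=\Omega(nd)$ for $4d\le n\le d^c$.*

*(ii) Require (A2) only at one size $n\ge4d$. Then*
$$I(M;S)=\Omega\big(d\cdot\min\{n,\ (d/\ln^2d)^m\}\big).$$
*This remains true if (A2) and (A3) compare only the classifiers of the models.*

*(iii) If an admissible scheme has a deterministic learner, or satisfies (A2) with $\varepsilon=0$, then $I(M;S)\ge d^{\Omega(\ln d)}$ once $n$ is sufficiently large in terms of $d$.*

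## 4 A Matching Forget-Only Scheme

Let $f(S)$ be the hard-margin SVM, the minimum-norm $w$ with $y\langle w,x\rangle\ge1$ on $S$. Set $f(\emptyset)=0$. In this section datasets are multisets. We write $U+V$ for their sum and $S-V$ for their difference truncated at zero.

The *table of depth $j$* is the function
$$T_j(S):\ V\longmapsto f(S-V),$$
defined on all multisets $V$ over $\mathcal Z$ with $|V|\le j$. For $|U|\le m\le j$, the table $T_j(S)$ and the request $U$ determine $T_{j-m}(S-U)$.

Storing a table of one fixed depth fails (A2), because the depth drops after a deletion. We hide the drop by making the depth random. A model is a pair $(\ell,T_{m\ell}(S))$ with $S$ separable and *level* $\ell\ge0$. The model space is countable, and $\mathrm{cl}(\ell,T)=T(\emptyset)$. Given a distribution $\pi$ on $\{1,2,\dots\}$, the scheme works as follows.

- **Learning.** Draw $\ell\sim\pi$ and return $(\ell,T_{m\ell}(S))$.
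- **Nonempty request.** If $\ell\ge1$ and $1\le|U|\le m$, return level $\ell-1$ with the table $V\mapsto T(U+V)$ of depth $m(\ell-1)$. In all other cases return the input.
- **Empty request.** With probability $\eta$, truncate the model to level $0$. Otherwise return it unchanged.

**Theorem 4.1.** *There is a distribution $\pi$, depending only on $\alpha,\varepsilon,\eta$, for which this scheme is admissible and*
$$I(M;S)\le d^{\,mL+O(1)}$$
*for every $n$ and every distribution on separable datasets. The classifier is exactly $f(S)$ after learning, and exactly $f(S\setminus U)$ after one request.*

*Proof sketch.* A table of depth $j$ is determined by $2d^{j+1}$ examples, so the cost is $O(d^2)\,\mathbb E\,d^{m\ell}$. A geometric level with parameter $\eta$ makes the two laws in (A2) identical, but its tail is too heavy for this expectation. We replace a small part of the tail by one that decays like $\exp(-\gamma^{-j})$. Shifting such a tail costs finite Rényi divergence of order $\alpha$. The expectation is then governed by the maximum of $d^{mj}\exp(-\gamma^{-j})$, as in the lower bound. The full proof is in Appendix C.

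Together with Propositions 3.5 and 3.6 and the trivial bound $O(nd)$, this gives the following.

**Corollary 4.2.** *For fixed $c>1$ and $4d\le n\le d^c$, we have $\mathrm{Mem}(n,d)=\Theta(nd)$. Moreover,*
$$\sup_n\mathrm{Mem}(n,d)=d^{\,mL\pm O(1)}.$$

Proposition 3.7(iii) shows that reaching this optimum requires both a randomized learner and $\varepsilon>0$. The same tables give two further upper bounds.

**Proposition 4.3.**

*(i) If (A2) is required at only one size, then $I(M;S)=O(d^{m+2})$ is achievable.*

*(ii) The canonical threshold rule on $[N]$, which returns the leftmost positive point, has an implementation satisfying (A2) and (A3) at all sizes with $I(M;S)=O(m\ln N)$. The constant does not depend on $m$.*

For large $n$, part (i) matches Proposition 3.7(ii) up to a factor $d\,\mathrm{polylog}\,d$. Part (ii) shows that, for fixed $\alpha,\varepsilon,\eta$ and $N\ge n^2$, the threshold bound of Radić et al. has the best possible order.

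## 5 Related Work and Discussion

Brown et al. (2021) proved $\Omega(nd)$ memorization bounds that are caused by accuracy. Here fitting the data costs only $O(d^2)$ bits, and the rest is caused by deletion. Ghazi et al. (2023) proved a space lower bound for every empirical risk minimizer of point functions, with requests of unrestricted size. Cohen et al. (2026) designed a task on which a few deletions reveal almost the whole dataset. Our result concerns ordinary separating hyperplanes and comes with a matching upper bound.

Several ingredients have precedents. Guarantees on the entire stored state appear in history independence (Naor and Teague, 2001) and in the perfect unlearning of Neel et al. (2021). Lemma 3.2 is a group-privacy argument built on the probability-preservation inequality of Mironov (2017). Bun et al. (2018) used noise with doubly exponential tails for Rényi-type privacy. The recursion over support vectors in Appendix C follows Matoušek (1995) and the bounded-deletion scheme of Cherapanamjeri et al. (2025).

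Jayraj et al. (2026) study exact summaries whose deletion horizon shrinks with each request. For a fixed curation rule, they also expose secret sign vectors by deleting public examples. We add the shared retained sets, which remove the dependence on the learning rule, and the random horizon, whose cost matches the lower bound.

Our lower bounds have limits. They use worst-case datasets, and they need a linear classifier that fits every example. The constant in $\Omega(nd)$ decreases rapidly with the exponent $c$. Mutual information is also an average: the scheme of Section 4 usually has polynomial size, and its superpolynomial cost comes from rare high levels. Proposition 3.6 shows that no admissible scheme avoids this average cost. It remains open whether similar bounds hold for improper predictors or for natural i.i.d. data.

## A Supporting Lemmas

**Proof of Lemma 3.2.** We prove (2) by induction on $r$. The case $r=1$ is (1). For $r>1$, put $\psi(\omega)=\mathbb E\,\varphi(\bar{\mathcal A}(\omega;U_2,\dots,U_r))$. The left side of (2) equals $\mathbb E\,\psi(\bar{\mathcal A}(\mathcal A(S),U_1))$. By (1), this is at least $\Phi(\mathbb E\,\psi(\mathcal A(S\setminus U_1)))$. Apply the induction hypothesis to the separable dataset $S\setminus U_1$, and use that $\Phi$ is nondecreasing.

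Now take an admissible scheme. Let $P$ be the law of $\bar{\mathcal A}(\mathcal A(S),U)$, and let $Q$ be the law of $\bar{\mathcal A}(\mathcal A(S\setminus U),\emptyset)$. By (A3),
$$\mathbb E_Q\varphi\ge(1-\eta)\,\mathbb E\,\varphi(\mathcal A(S\setminus U)).$$
By Hölder's inequality, (A2) and $\varphi^{1/\gamma}\le\varphi$,
$$\mathbb E_Q\varphi\le\Big(\mathbb E_P\big(\tfrac{dQ}{dP}\big)^\alpha\Big)^{1/\alpha}\big(\mathbb E_P\varphi^{1/\gamma}\big)^\gamma\le e^{\gamma\varepsilon}(\mathbb E_P\varphi)^\gamma.$$
These two inequalities give (1) for the stated $\Phi$, which is convex and nondecreasing. Direct substitution shows that
$$\ln\frac1{\Phi(x)}+c_\star=\frac1\gamma\Big(\ln\frac1x+c_\star\Big).$$
Iterating this identity and using $c_\star\ge0$ gives (3). ∎

**Lemma A.1.** *Let $X,Y$ be random variables. Suppose an event $E$ has probability at most $\rho$ under the product of their marginal laws. For every $\theta\ge0$,*
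$$I(X;Y)\ge\theta\Pr[(X,Y)\in E]-\rho e^\theta.$$

**Proof.** The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|Q)\ge\mathbb E_PF-\ln\mathbb E_Qe^F$ for bounded measurable $F$. Take $P$ to be the joint law, $Q$ the product law and $F=\theta\mathbf 1_E$. Then $\ln\mathbb E_Qe^F\le\ln(1+\rho e^\theta)\le\rho e^\theta$. ∎

## B Deferred Proofs from Section 3

**Proof of Lemma 3.3.**

*Part 1.* Set $w_0=1$ and $u=\Lambda s_a$. For $i\in a$, let $v^{(i)}$ equal $\Lambda b/q$ on $G_{a\cap[i]}$ and zero elsewhere. For $i\notin a$, let $v^{(i)}=0$. The range examples, the padding and the gates $i\notin a$ are satisfied.

Call $\emptyset$ and the sets $a\cap[i]$ with $i\in a$ the *prefixes* of $a$. Every prefix has $\lambda_\nu=\Lambda b$. By (5), every other node has $0\le\lambda_\nu\le b$.

A prefix of size less than $t$ has a child that is a prefix. The left side of its flow inequality is therefore at least $\Lambda b>\lambda_\nu-3b$. In every other flow inequality, the left side is nonnegative and the right side is at most $-2b$.

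For the leaf $a$, we have $\langle u,s_a\rangle=\Lambda b>\lambda_a-3b$. For a leaf $z\ne a$, goodness gives $\langle u,s_z\rangle\ge-b>-2b\ge\lambda_z-3b$. Thus $w$ separates $R_a(s)$.

*Part 2.* Let $w$ separate $R_J(s)$. The range examples give $w_0>0$, so rescale to $w_0=1$. They also give $\|u\|_\infty<2\Lambda$ and $v^{(i)}_g>-1$.

Consider a nonempty node $\nu$ with $i=\max\nu\notin J$. Gate $i$ is present, so
$$\lambda_\nu=\sum_gv^{(i)}_g-\sum_{g\notin G_\nu}v^{(i)}_g<1+(q^2-q)\le q^2.$$
The terms with $i\notin J$ therefore contribute at most $Dq^2\le b$ to any flow inequality. For nodes contained in $J$, we obtain
$$\sum_{i\in J,\ i>\max\nu}\lambda_{\nu\cup\{i\}}>\lambda_\nu-4b\quad(|\nu|<t),\qquad\qquad\langle u,s_z\rangle>\lambda_z-4b\quad(|z|=t).$$

Add these inequalities over all nodes contained in $J$. There are at most $2^{t+k}=\Lambda/8$ of them. For each nonempty such node, its form $\lambda_\nu$ occurs once on each side and cancels. Hence
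$$\sum_{\text{leaves }z\subseteq J}\langle u,s_z\rangle>\Lambda b-4b\cdot\frac\Lambda8=\frac{\Lambda b}2.$$
The sum has at most $\Lambda/8$ terms, so one exceeds $4b$.

*Part 3.* For uniform signs $\sigma$, a vector $x\ne0$ and $y>0$, Hoeffding's inequality gives $\Pr[\langle x,\sigma\rangle>y]\le\exp(-y^2/(2\|x\|_2^2))$.

A fixed pair of leaves thus violates goodness with probability at most $\exp(-b/(2\Lambda^2))$. By (4) and $D\ge2$, this is at most $e^{-8\kappa}$. There are at most $4^\kappa/2$ pairs, so a union bound proves the first claim.

If $w$ exposes anything, then $w_0>0$ and $0<\|u\|_2^2\le4\Lambda^2bw_0^2$. Its probability of exposing a uniform $\sigma$ is at most $\exp(-2b/\Lambda^2)\le\exp(-d/\Lambda^2)$. ∎

**Proof of Theorem 3.4.** For a leaf $a$ and a $k$-set $K\subseteq[D]\setminus a$, define
$$\mathcal F_{a,K}=\{\text{leaves }z:K\subseteq z\subseteq a\cup K\},\qquad \sigma_{a,K}=(s_z)_{z\in\mathcal F_{a,K}}.$$
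Say that a model *succeeds for $(a,K)$* if its classifier exposes some entry of $\sigma_{a,K}$.

Split the gates indexed by $K$, in increasing order, into requests $U_1,\dots,U_r$ of size $m$. Put $\widehat M_K=\bar{\mathcal A}(M;U_1,\dots,U_r)$. The gates do not depend on $s$, so $\widehat M_K$ is obtained from $M$ and $K$ by independent randomization. Let $p_{a,K}$ be the probability, given $a$, that $\widehat M_K$ succeeds for $(a,K)$.

*Step 1: the average of $p_{a,K}$ is at least $p$.* Fix a good $s$. A uniform pair $(a,K)$ can be generated by drawing a uniform $(t+k)$-set $J$, drawing a uniform $k$-subset $K$ of $J$, and setting $a=J\setminus K$. Given $J$, a run of $\mathcal A(R_J(s))$ is independent of $K$.

By part 1 of Lemma 3.3 and (6), the dataset $R_J(s)$ is separable. By (A1) and part 2 of that lemma, with probability at least $1/2$ the run exposes $s_z$ for some leaf $z\subseteq J$. Take the first such leaf in a fixed order. It contains $K$ with conditional probability $\binom tk/\binom{t+k}k=\xi$. So the retrained model succeeds with probability at least $\xi/2$, on average over $(a,K)$.

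For each $(a,K)$, apply (2) to $R_a(s)$, with $\varphi$ the indicator of success, and use (6). The function $\Phi^r$ is convex and nondecreasing. By Jensen's inequality, the average success probability of $\widehat M_K$ given $s$ is at least $\Phi^r(\xi/2)$. Finally, $s$ is independent of $(a,K)$ and is good with probability at least $1/2$. Therefore
$$\mathbb E_{a,K}\,p_{a,K}\ge p.\tag{7}$$

*Step 2: success requires information.* Fix $a$ and $K$, and write $I_a$ for mutual information under the conditional law given this value of $a$. The entries of $\sigma_{a,K}$ are uniform, and there are $\binom tk\le\Lambda$ of them. By part 3 of Lemma 3.3, a model independent of them succeeds with probability at most $\rho:=\Lambda e^{-d/\Lambda^2}$.

Set $\theta=\ln(p/\rho)$. The claimed bound equals $\binom{D-t}kp(\theta-1)$, so we may assume $\theta>1$. Data processing and Lemma A.1 give
$$I_a(M;\sigma_{a,K})\ge I_a(\widehat M_K;\sigma_{a,K})\ge\theta\,p_{a,K}-p.\tag{8}$$

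*Step 3: the contributions add.* Every $z\in\mathcal F_{a,K}$ has $z\setminus a=K$. For fixed $a$, these families are therefore disjoint, and the tuples $\sigma_{a,K}$ are mutually independent. Their entropies add, while conditional entropy given $M$ is subadditive. Thus
$$I_a(M;s)\ge\sum_KI_a(M;\sigma_{a,K}).$$
Since $(a,s)\to S\to M$ is a Markov chain, (7) and (8) yield
$$I(M;S)\ge I(M;a,s)\ge\mathbb E_a\,I_a(M;s)\ge\binom{D-t}k\,p\,(\theta-1).\qquad∎$$

### B.1 Proofs of the Instantiations

Throughout, $d$ is sufficiently large. We use two estimates of $\xi$. If $t=k$, then $\xi\ge4^{-k}$. If $t=2k^2$, a union bound over the $k$ elements of $J\setminus z$ gives $\xi\ge1-k^2/(t+k)\ge1/2$.

**Proof of Proposition 3.5.** Take $r=\lceil c\rceil+1$, $t=k=mr$ and $D=\lfloor(n/2)^{1/k}\rfloor$. Then $D\to\infty$, $D\le d^{c/(c+1)}$, $\Lambda=O(1)$ and $\kappa=O(\ln d)$. Also $D^t+2d\le n$, so (4) holds. By Lemma 3.2, $p$ is a positive constant. Since $\binom{D-k}k=\Omega(n)$, Theorem 3.4 gives $\Omega(nd)$. ∎

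**Proof of Proposition 3.6.**

*(i)* Take $r=\lceil(1-\zeta/2)L\rceil$, $t=k=mr$ and $D=\lfloor(n/2)^{1/k}\rfloor$. Now $k=O(\ln\ln d)$, so $\Lambda$ and $\kappa$ are polylogarithmic in $d$. We have $D\le d^{(1-\zeta)/(1-\zeta/2)}$ and $D^t+2d\le n$, so (4) holds.

Moreover, $D\ge\lfloor d^{1/k}\rfloor$ grows faster than every fixed power of $k$. Hence
$$\binom{D-k}k\ge\frac{(D-2k)^k}{k!}\ge\frac{(D+1)^k}{2\,k!}\ge\frac n{4\,k!}=nd^{-o(1)}.$$
Since $\gamma^{-r}=O((\ln d)^{1-\zeta/2})$, inequality (3) gives
$$\ln(1/p)=O\big(k(\ln d)^{1-\zeta/2}\big)=o(\ln d).$$
So $p=d^{-o(1)}$, and the last factor in Theorem 3.4 is $d^{1-o(1)}$. The claim follows.

*(ii)* Take $r=\lfloor L\rfloor$, $k=mr$, $t=2k^2$ and
$$D=\Big\lfloor\frac d{16\Lambda^2t^2\lceil\log_2d\rceil^2}\Big\rfloor.\tag{9}$$
Here $k=\Theta(\ln\ln d)$, $\Lambda=e^{O(k^2)}$ and $D=d\,e^{-O(k^2)}$. Since $\kappa\le t\lceil\log_2d\rceil$ and $D^t+2d\le d^t\le n$, condition (4) holds.

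We have $\xi\ge1/2$ and $\gamma^{-r}\le\ln d$, so (3) gives $p\ge\frac12d^{-(\ln4+c_\star)}$. The last factor in Theorem 3.4 is again $d^{1-o(1)}$. Finally,
$$\binom{D-t}k\ge\Big(\frac{D-t}k\Big)^k=d^ke^{-O(k^3)}=d^{k-o(1)}.$$
As $k\ge mL-m$, the product is at least $d^{\,mL-O(1)}$. ∎

**Proof of Proposition 3.7.**

*(i)* Integrate the assumed inequality over the level sets of $\varphi$ and use (A3). This gives the transfer function
$$\Phi(x)=e^{-\varepsilon}\max\{(1-\eta)x-\delta,\,0\}.$$
Use the parameters from the proof of Proposition 3.5, for which $r$ and $\xi$ are constants. As $\delta\to0$, the value $\Phi^r(\xi/2)$ tends to $(e^{-\varepsilon}(1-\eta))^r\xi/2>0$. For small constant $\delta$, therefore, $p$ is bounded below by a positive constant, and the same proof applies.

*(ii)* With $r=1$, the proof of Theorem 3.4 uses (1) only at size $n$, and only for functions $\varphi$ of the classifier. For those functions, the proof of Lemma 3.2 needs only the stated assumptions. Take $t=k=m$, and let $D$ be the smaller of $\lfloor(n/2)^{1/m}\rfloor$ and the value in (9). Then (4) holds, $D\to\infty$, and $p$ and $\Lambda$ are constants. The bound is $\Omega(dD^m)$.

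*(iii)* In both cases there is a linear transfer function with a positive constant slope. If $\varepsilon=0$, take $x\mapsto(1-\eta)x$. If $\mathcal A$ is deterministic, apply Lemma 3.2 to the indicator of the single model $\mathcal A(S\setminus U)$. The unlearner returns that model with probability at least $\beta=e^{-\varepsilon}(1-\eta)^{1/\gamma}$, so $x\mapsto\beta x$ is a transfer function.

Take $r=\lfloor\ln d/(40m)\rfloor$, $t=k=mr$, $D=\lfloor\sqrt d\rfloor$ and $n\ge D^t+2d$. Then $\Lambda\le d^{1/8}$, condition (4) holds, and $p=e^{-O(k)}=d^{-O(1)}$. Since $\binom{D-k}k=d^{\Omega(\ln d)}$, Theorem 3.4 proves the claim. ∎

## C Deferred Proofs from Section 4

**Lemma C.1.** *Let $d\ge2$. For every separable $S$ and every $j\ge0$, there is a multiset $C_j(S)\subseteq S$ with*
$$T_j(C_j(S))=T_j(S),\qquad |C_j(S)|\le d+d^2+\dots+d^{j+1}\le2d^{j+1}.$$

**Proof.** We use two properties of $f$. First, if $S_1\subseteq S_2\subseteq S_3$ and $f(S_1)=f(S_3)$, then $f(S_2)$ has the same value. This holds because the feasible regions are nested and minimizers are unique.

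Second, there is a set $B\subseteq S$ of at most $d$ distinct examples with $f(B)=f(S)$. Indeed, the KKT conditions express $f(S)$ as a nonnegative combination of the vectors $yx$ of active examples. By Carathéodory's theorem for cones, $d$ of them suffice. The same conditions then certify optimality for those examples alone.

Put $C_0(S)=B$. For $j\ge1$, let $C=C_j(S)$ be the union, taking maximum multiplicities, of the multisets $C_{j-1}(S-e)+e$ over $e\in B$. Then $B\subseteq C\subseteq S$, and the size bound follows by induction.

Let $|V|\le j$. If $V$ contains no element of $B$, then $B\subseteq C-V\subseteq S-V\subseteq S$, so $f(C-V)=f(S-V)$. Otherwise write $V=e+V'$ with $e\in B$. Then
$$C_{j-1}(S-e)-V'\ \subseteq\ C-V\ \subseteq\ (S-e)-V'=S-V.$$
By induction, the two ends have the same SVM. Hence so does $C-V$. ∎

**Proof of Theorem 4.1.** Conditions (A1) and (A3), and the statements about the classifier, follow from the construction and the identity $(S-U)-V=S-(U+V)$.

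*The level distribution.* For $j\ge1$, let $g_j=c_\alpha2^{-j}\exp(-\gamma^{-j})$, with $c_\alpha$ chosen so that $\sum_jg_j=1$. For an integer $h\ge1$, put $\tau=(1-\eta)^h$ and
$$\pi(\ell)=\eta(1-\eta)^{\ell-1}\quad(1\le\ell\le h),\qquad\qquad\pi(h+j)=\tau g_j\quad(j\ge1).$$
This is a probability distribution.

*Rényi unlearning.* For $U=\emptyset$, the two laws in (A2) coincide. For nonempty $U$, both outputs have the form $(\ell,T_{m\ell}(S-U))$, so it suffices to compare the levels. The unlearned level has law $P(\ell)=\pi(\ell+1)$. The reference level has law $Q(0)=\eta$ and $Q(\ell)=(1-\eta)\pi(\ell)$ for $\ell\ge1$.

For $\ell<h$, both laws equal $\eta(1-\eta)^\ell$. For $j\ge0$, we have $P(h+j)=\tau P'(j)$ and $Q(h+j)=\tau Q'(j)$, where
$$P'(j)=g_{j+1},\qquad Q'(0)=\eta,\qquad Q'(j)=(1-\eta)g_j\quad(j\ge1).$$
Neither $P'$ nor $Q'$ depends on $h$.

Since $g_j$ decreases, the ratio $P'/Q'$ is bounded. Hence $\sum_jP'(j)^\alpha Q'(j)^{1-\alpha}$ is finite. In the other direction, the identity $(\alpha-1)/\gamma=\alpha$ cancels the exponential factors:
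$$g_j^\alpha\,g_{j+1}^{1-\alpha}=c_\alpha2^{\alpha-1-j}.$$
Hence $\sum_jQ'(j)^\alpha P'(j)^{1-\alpha}$ is finite too. Let $C_{\alpha,\eta}$ bound both sums. Then
$$d_\alpha(P,Q)\le\frac{\ln(1+C_{\alpha,\eta}\tau)}{\alpha-1}.$$
This is at most $\varepsilon$ once $h$ is a large enough constant depending on $\alpha,\varepsilon,\eta$.

*Memorization.* By Lemma C.1, there are at most $(|\mathcal Z|+1)^{2d^{j+1}}$ tables of depth $j$. The level is independent of $S$, so
$$I(M;S)\le H(M\mid\ell)\le2d\ln(|\mathcal Z|+1)\;\mathbb E\,d^{m\ell}=O(d^2)\;\mathbb E\,d^{m\ell}.$$
Since $\sum_j2^{-j}=1$,
$$\mathbb E\,d^{m\ell}\le d^{mh}\Big(1+c_\alpha\sup_{j\ge1}d^{mj}\exp(-\gamma^{-j})\Big).$$
Write $j=L+x$. Then $\gamma^{-j}=\gamma^{-x}\ln d$, and so
$$d^{mj}\exp(-\gamma^{-j})=d^{\,mL+mx-\gamma^{-x}}.$$
The function $x\mapsto mx-\gamma^{-x}$ is bounded above on $\mathbb R$ by a constant depending only on $m$ and $\alpha$. Thus $I(M;S)\le d^{\,mL+O(1)}$. ∎

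**Proof of Proposition 4.3.**

*(i)* Use level $1$ on datasets of the specified size and level $0$ on all others. Leave the model unchanged on empty requests. At the specified size, unlearning then reproduces retraining exactly. Lemma C.1 bounds the entropy of the model by $2d^{m+1}\ln(|\mathcal Z|+1)=O(d^{m+2})$.

*(ii)* Use the scheme of Theorem 4.1 with the threshold rule in place of $f$. The verification of (A2) and (A3) uses no property of the rule. A table of depth $j$ is determined by the $j+1$ leftmost positive examples, counted with multiplicity, or by all of them if there are fewer. Therefore
$$I(M;S)\le(m\,\mathbb E\,\ell+1)\ln(N+1).$$
The expectation $\mathbb E\,\ell$ is finite and depends only on $\alpha,\varepsilon,\eta$. ∎
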